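# Asymptotic Analysis of Non-Convex Box-Constrained One-Bit Precoding: All Stationary Points up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many one-bit precoders relax the alphabet to a box, add a negative quadratic penalty, and quantize whichever stationary point a descent method returns. We analyze all such points at once. The channel is i.i.d. Gaussian, real or complex, and the user-to-antenna ratio tends to $\delta$. The constraint set is convex, contains the origin and has bounded average power. Let $\omega$ be the normalized Gaussian width of the associated cone. If $\delta>\omega^2$ and the penalty coefficient satisfies $-(\sqrt\delta-\omega)^2<\lambda\le0$, we prove that all approximate stationary points are at vanishing normalized distance from a global minimizer. For the box, we obtain the limiting bit error rate of every such point after quantization. It is the continuation to negative $\lambda$ of a formula that Ma, Kammoun, Alouini and Al-Naffouri proved in the convex case. For real channels the range is sharp: below the threshold, no point of the box obeys the underlying limiting law. The main tool is a Gaussian comparison theorem for constraints involving a fixed number of products with both a Gaussian matrix and its transpose. It replaces the matrix by one of bounded rank and requires no convexity.

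## I. Introduction

One-bit digital-to-analog converters make large antenna arrays affordable, but they turn precoding into a combinatorial problem. The usual remedy is to solve a continuous relaxation and quantize its solution [1], [2]. Since quantization hurts least when the relaxed entries are already near the corners of the box, several practical precoders reward large entries through a negative quadratic penalty [3], [4]. The objective is then non-convex, and a descent method only guarantees a stationary point, which may depend on the initialization. A performance analysis should therefore cover all stationary points.

**Related works.** Ma, Kammoun, Alouini and Al-Naffouri [1] characterized the quantized box-constrained precoder with a convex objective. They extended Gordon's min-max inequality [5], [6] so that it tracks the two products $Hx$ and $H\,\mathrm{sgn}(x)$ together. Wu, Ma, Liu and Clerckx [7] treated a related convex scheme by approximate message passing (AMP). For non-convex problems, global minimizers have been studied by the replica method [8] and, under a stability condition, by combining Gordon's inequality with AMP [9]. Conditional comparison inequalities describe the landscape near an AMP iterate [10]. Results on all critical points usually rest on the Kac–Rice formula, as for spherical spin glasses [11], [12].

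Gordon's inequality has recently been extended to matrix variables, in the convex case [13] and asymptotically in the non-convex case [14]. In these results the minimizing variable multiplies the Gaussian matrix on one side, and the maximizing variable on the other. Stationarity does not have this form, because it constrains both $Hx$ and $H^T(Hx-s)$. Comparisons for training dynamics (see [15] and its references) do involve both products, but they follow the trajectory of a prescribed algorithm.

**Contributions.** Our results are as follows.

1. *A comparison theorem for a matrix and its transpose.* We bound any problem built from a fixed number of products with $G$ and $G^T$, or with a symmetric Gaussian matrix, by a problem with a bounded-rank surrogate. In dimension $N$ the error is $O(N^{1/4})$, while the products have size $\sqrt N$ (Theorems 4 and 5).
2. *No spurious stationary points.* For any convex set that contains the origin and has bounded average power, all approximate stationary points asymptotically coincide when $\delta>\omega^2$ and $-(\sqrt\delta-\omega)^2<\lambda\le0$ (Theorem 1).
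3. *Exact performance, with a sharp range.* For the box, the limiting law of [1] holds throughout this range, at every approximate stationary point, for general quantizers, and for complex channels (Theorem 2). For real channels it fails below the threshold (Theorem 3).

Section II gives the model. Sections III and IV treat the precoder before and after quantization, and Section V states the comparison theorem. All proofs are in the Appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A *contraction* is a matrix of operator norm at most one. The empirical law of the entries of one or two vectors is $\hat\mu(\cdot)$, the Wasserstein distance is $\mathcal W_2$, and $\odot$ is the entrywise product. Throughout, $Z\sim\mathcal N(0,1)$ and $Q(t)=\mathbb P[Z>t]$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$.

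## II. System model and problem formulation

A base station sends a fixed symbol vector $s\in\{\pm1\}^m$ through a known channel $H\in\mathbb R^{m\times n}$. It first seeks $x$ in a set $\mathcal C\subset\mathbb R^n$ with small cost
$$\mathcal P(x)=\frac1n\|Hx-s\|^2+\frac\lambda n\|x\|^2 .$$
It then transmits $\mathcal Z(x)$, where $\mathcal Z$ acts entrywise. One-bit precoding corresponds to $\mathcal C=[-A,A]^n$ and $\mathcal Z=L\,\mathrm{sgn}$.

**Assumption 1 (Growth regime).** $m,n\to\infty$ with $m/n\to\delta\in(0,\infty)$. The parameters $A>0$ and $\lambda\le0$ are fixed.

**Assumption 2 (Channel model).** Let $G\in\mathbb R^{m\times n}$ have i.i.d. standard Gaussian entries. The channel is either *real*, $H=G/\sqrt n$, or *complex*, $H=(G+JGJ^T)/\sqrt{2n}$. In the complex case $m,n$ are even, and $J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$ has the appropriate size.

The complex case is the real representation of an i.i.d. Rayleigh channel with QPSK symbols.

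**Assumption 3 (Constraint set).** $\mathcal C$ is deterministic, closed and convex, $0\in\mathcal C$, and $\|x\|\le A\sqrt n$ on $\mathcal C$.

**Definition 1.** Let $\nabla(x)=H^T(Hx-s)+\lambda x$. A point $x\in\mathcal C$ is *$\epsilon$-stationary* if
$$\tfrac1n\nabla(x)^T(x-v)\le\epsilon\qquad\text{for all }v\in\mathcal C .$$

Every local minimizer is $0$-stationary. Since $\|H\|_{\rm op}$ is bounded w.o.p., the standard descent estimate shows that projected gradient descent visits an $\epsilon$-stationary point within $O(\epsilon^{-2})$ steps from any initialization.

**Performance metrics.** The users observe $H\mathcal Z(x)$ in independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$, and divide by a gain $\xi>0$. Given the channel, the signal-to-distortion-plus-noise ratio and the bit error rate are
$$\mathrm{SDNR}(x)=\frac{\xi^2}{\frac1m\|H\mathcal Z(x)-\xi s\|^2+\sigma^2},\qquad \mathrm{BER}(x)=\frac1m\sum_{j=1}^mQ\Big(\frac{s_j[H\mathcal Z(x)]_j}{\sigma}\Big).$$

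## III. Stationary points of the non-quantized precoder

For a standard Gaussian vector $h\in\mathbb R^n$, define
$$\omega=\limsup_{n\to\infty}\ \mathbb E\max_{x\in\mathcal C}\frac{h^Tx/n}{\sqrt{1+\|x\|^2/n}},\qquad \lambda_c=-(\sqrt\delta-\omega)^2 .$$
Thus $\omega$ is the normalized Gaussian width of the cone generated by $\mathcal C\times\{\sqrt n\}$.

**Theorem 1 (All stationary points coincide).** Under Assumptions 1–3, for every $\eta>0$ there is $\epsilon>0$ such that the following hold w.o.p.

(i) If an $\epsilon$-stationary point $x$ has $\mathcal P(x)\ge|\lambda|+\eta$, then every $\epsilon$-stationary point is within distance $\eta\sqrt n$ of $x$.

(ii) If $\delta>\omega^2$ and $\lambda_c<\lambda\le0$, then any two $\epsilon$-stationary points are within distance $\eta\sqrt n$ of each other.

*Proof.* See Appendix A.

Global minimizers are stationary. In case (ii), projected gradient descent therefore finds a global minimizer to any fixed normalized accuracy in $O(n^2)$ operations. This is not a consequence of convexity: when $\delta<1$, the objective on the box is non-convex for every $\lambda<0$. Part (i) applies at every load and every $\lambda\le0$. It shows that no $\epsilon$-stationary point costs more than $\max(\min_{\mathcal C}\mathcal P,|\lambda|)+O(\eta)$.

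## IV. Performance analysis of the quantized box-constrained precoder

In this section $\mathcal C=[-A,A]^n$. For $\alpha>0$, let $X_\alpha(z)$ be the projection of $z/\alpha$ onto $[-A,A]$, and write $X_\alpha=X_\alpha(Z)$. Put
$$R(\alpha)=\sqrt{1+\mathbb EX_\alpha^2},\qquad M(\alpha)=\mathbb E[ZX_\alpha],\qquad \varrho(\alpha)=\sqrt\delta R(\alpha)-M(\alpha),$$
and consider the scalar equation
$$\alpha=\frac{\sqrt\delta}{R(\alpha)}+\frac{\lambda}{\varrho(\alpha)}.\tag{1}$$
This is the system in [1, Proposition 1], with $\tau^\star=R/\sqrt\delta$ and $\beta^\star=2\varrho$.

**Proposition 1.** Let $\alpha_0$ be the unique root of $\alpha=A\,\mathbb E(|Z|-A\alpha)_+$. Then $\omega^2=1-2Q(A\alpha_0)$. If $\delta>\omega^2$, then $\varrho>0$ and the following hold.

- For $\lambda_c<\lambda\le0$, equation (1) has exactly one solution $\alpha^\star$ in $(\alpha_0,\infty)$.
- For $\lambda<\lambda_c$, all its solutions lie in $(0,\alpha_0)$, and a solution exists when $\lambda$ is close to $\lambda_c$.

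*Proof.* See Appendix B.

For example, $A=1$ gives $\omega^2\approx0.337$, so that $\lambda_c\approx-0.098$ at $\delta=0.8$.

Let $\mathcal Z:[-A,A]\to\mathbb R$ be a bounded Borel function that is continuous almost everywhere and at $\pm A$. To a solution $\alpha$ of (1) associate
$$\xi=\frac{\mathbb E[Z\mathcal Z(X_\alpha)]}{\sqrt\delta R(\alpha)},\qquad \zeta=\mathbb E\big(\mathcal Z(X_\alpha)-\xi X_\alpha\big)^2 .$$
We say that $x$ *obeys the limiting law within $\eta$* if
$$\mathcal W_2\Big(\hat\mu(x,\nabla(x)),\ \mathrm{Law}\big(X_\alpha,\varrho(\alpha)(\alpha X_\alpha-Z)\big)\Big)\le\eta,\qquad \mathcal W_2\Big(\hat\mu\big(s\odot H\mathcal Z(x)\big),\ \mathcal N(\xi,\zeta)\Big)\le\eta.\tag{2}$$

**Theorem 2 (Limiting law of every stationary point).** Under Assumptions 1 and 2, let $\delta>\omega^2$ and $\lambda_c<\lambda\le0$. For every $\eta>0$ there is $\epsilon>0$ such that, w.o.p., every $\epsilon$-stationary point satisfies (2) with $\alpha=\alpha^\star$.

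*Proof.* See Appendix B.

Both metrics are continuous functionals of the second empirical law in (2), which gives the following.

**Corollary 1 (SDNR and BER).** In the setting of Theorem 2, take $\mathcal Z=L\,\mathrm{sgn}$ and any $\epsilon_n\to0$. Uniformly over $\epsilon_n$-stationary points, in probability,
$$\mathrm{SDNR}(x)\to\frac{\xi^2}{\zeta+\sigma^2},\qquad \mathrm{BER}(x)\to Q\Big(\frac{\xi}{\sqrt{\zeta+\sigma^2}}\Big),$$
where $\xi=L\sqrt{2/(\pi\delta)}/R(\alpha^\star)$ and $\zeta=\mathbb E(L-\xi|X_{\alpha^\star}|)^2$.

**A negative penalty helps.** Start from $\lambda=0$ with $\delta>\omega^2$, and slightly decrease $c=A\alpha$ while adjusting $A$ and $\alpha$ to keep $R$ fixed. Then $\alpha$ decreases, so (1) gives a slightly negative $\lambda$. The gain $\xi$ is unchanged. The mean $\mathbb E|X_\alpha|$ increases, because $\mathbb E\min(|Z|,c)/(\mathbb E\min(Z^2,c^2))^{1/2}$ is strictly decreasing in $c$. Hence $\zeta$ and the limiting BER strictly decrease.

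Equation (1) still has solutions just below $\lambda_c$. The next result shows that they do not describe the precoder.

**Theorem 3 (The threshold is sharp).** Under Assumption 1, let the channel be real, $\delta>\omega^2$ and $\lambda<\lambda_c$. Let $\alpha$ be any solution of (1), and take $\mathcal Z$ to be the identity. There is $\eta>0$ such that, w.o.p., no $x\in\mathcal C$ satisfies (2).

*Proof.* See Appendix C.

## V. A Gaussian comparison theorem for a matrix and its transpose

Let $\mathrm{St}(N,k)$ be the set of $N\times k$ matrices with orthonormal columns. For $X\in\mathrm{St}(N,k)$, put $\mathcal O(X)=\{Y\in\mathrm{St}(N,k):Y^TX=0\}$. A GOE matrix is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. Constants $C_k$ depend only on $k$.

**Theorem 4 (Symmetric matrices).** Let $N\ge2k$. Let $W$ be an $N\times N$ GOE matrix, and let $\Gamma,\Gamma'\in\mathbb R^{N\times k}$ be independent standard Gaussian matrices. For any nonempty deterministic family of matrices $X_i\in\mathrm{St}(N,k)$ and $1$-Lipschitz functions $f_i:\mathbb R^{N\times k}\to[0,\infty)$,
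$$\mathbb E\inf_i\min_{Y\in\mathcal O(X_i)}f_i\big(\Gamma+X_i\Gamma^TX_i+Y\Gamma'^TX_i\big)\ \le\ \mathbb E\inf_if_i(WX_i)+C_kN^{1/4}.$$

For rectangular matrices, call a pair of contractions $(P_x,P_u)$ *adapted* to $(X,U)$ if $P_xP_x^TX=X$ and $P_uP_u^TU=U$.

**Theorem 5 (A matrix and its transpose).** Let $m,n\ge2k$. Let $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^{m\times3k}$ and $h\in\mathbb R^{n\times3k}$ be independent standard Gaussian matrices, and write
$$\tilde G=gP_x^T+P_uh^T .$$
For any nonempty deterministic family of contractions $X_i\in\mathbb R^{n\times k}$, $U_i\in\mathbb R^{m\times k}$ and nonnegative $1$-Lipschitz functions $f_i$,
$$\mathbb E\inf_i\inf_{(P_x,P_u)}f_i(\tilde GX_i,\tilde G^TU_i)\ \le\ \mathbb E\inf_if_i(GX_i,G^TU_i)+C_k(m+n)^{1/4},$$
where $(P_x,P_u)$ ranges over the pairs adapted to $(X_i,U_i)$.

*Proof.* Both theorems are proved in Appendix D.

Let $f_i$ measure the violation of a system of constraints. Theorem 5 then says that a system with no approximate solution for the surrogate $\tilde G$ has no solution for $G$. Equivalently, properties shared by all approximate surrogate solutions hold for all true solutions.

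The proof uses soft-minimum interpolation, as in [16]. The main obstacle is the antisymmetric part of an overlap matrix. In vector spin glasses this part is removed asymptotically by Panchenko's synchronization [17]. We bound it directly in Lemma 3, through a weighted form of the second-order Stein identity [18]. The term containing $\Gamma'$ resembles the additional field in the cavity description of marginal glassy states [19].

## VI. Conclusion

Gaussian comparison can describe all stationary points of a problem, and not only its minimizers. For box-constrained precoding with $\delta>\omega^2$, it extends the convex limiting law down to the explicit threshold $\lambda_c<0$, which is sharp for real channels. Our uniqueness statement concerns normalized distances and does not exclude clusters of nearby stationary points. Below $\lambda_c$ we bound the cost of all stationary points, but their limiting law remains open.

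## Appendix A. Proof of Theorem 1

### A. Reduction to the surrogate

In Appendices A and B, the vectors $x,s,\mathcal Z(x)$, the set $\mathcal C$ and the matrices $g,h$ are divided by $\sqrt n$. Empirical laws and entrywise maps refer to the entries before this division. Define
$$\Omega(z,t)=\max_{v\in\mathcal C}\frac{z^Tv+t}{\sqrt{1+\|v\|^2}},\qquad \Omega_n(t)=\mathbb E\,\Omega(z,t)\quad\text{for }z\sim\mathcal N(0,I/n).$$
Thus $\omega=\limsup\Omega_n(0)$. Call a sequence $(g,h)$ with a fixed number of columns *typical* if:

- **(T1)** the empirical laws of the rows of $h$ and of $\mathrm{diag}(s)g$ converge in $\mathcal W_2$ to the standard Gaussian law;
- **(T2)** $\Omega(hb,t)-\Omega_n(t)\to0$, uniformly over unit vectors $b$ and bounded $t$.

Gaussian matrices have both properties in probability. For (T2), use Gaussian concentration for the $1$-Lipschitz function $\Omega$ and a finite net of pairs $(b,t)$.

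A *configuration* is a quadruple $(X,U,D,D^*)$ of two-column matrices. The channel *realizes* it if $HX=D$ and $H^TU=D^*$.

**Lemma 1.** Let $\mathcal S_n(\epsilon)$ be deterministic, uniformly bounded sets of configurations. At least one of the following holds.

(a) For some $\epsilon>0$, w.o.p. $H$ realizes no element of $\mathcal S_n(\epsilon)$.

(b) Along a subsequence there are $\epsilon_n\to0$, configurations in $\mathcal S_n(\epsilon_n)$, adapted pairs $(P_x,P_u)$ and a typical sequence $(g,h)$ such that $\tilde H=gP_x^T+P_uh^T$ satisfies $\|\tilde HX-D\|+\|\tilde H^TU-D^*\|\to0$.

*Proof.* Consider first the real channel. Let $\Phi$ be the infimum of $\|(HX-D,H^TU-D^*)\|$ over $\mathcal S_n(\epsilon)$. Let $\phi$ be the corresponding infimum for $\tilde H$, taken also over adapted pairs. After rescaling, Theorem 5 gives $\mathbb E\phi\le\mathbb E\Phi+O(n^{-1/4})$.

Suppose that for some $\epsilon$ we have $\mathbb P[\phi\ge\epsilon]\ge1/2$ for all large $n$. Then $\mathbb E\Phi\ge\epsilon/4$ for large $n$. As $\Phi$ is $O(n^{-1/2})$-Lipschitz in $G$, concentration gives (a). Otherwise $\mathbb P[\phi<\epsilon_n]>1/2$ along a subsequence with $\epsilon_n\to0$. Choosing typical outcomes in these events gives (b).

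For the complex channel, apply Theorem 5 to $(X,J^TX)$ and $(U,J^TU)$. The matrix $(\tilde G+J\tilde GJ^T)/\sqrt2$ again has the surrogate form, with Gaussian factors $(g,Jg)$ and $(h,Jh)$. Its contractions are $(P_x,JP_x)/\sqrt2$ and $(P_u,JP_u)/\sqrt2$, and they are adapted to $(X,U)$. Property (T1) follows from the law of large numbers. Property (T2) holds because $J+J^T=0$, so that $(h,Jh)b\sim\mathcal N(0,I/n)$ for every unit vector $b$. ∎

For Theorem 1, let $\mathcal S_n(\epsilon)$ describe a counterexample. That is, $X=(x,x')$ has columns in $\mathcal C$ with $\|x-x'\|>\eta$, the residuals are $U=(r,r')=D-(s,s)$, and the columns of $D^*+\lambda X$ satisfy the inequalities of Definition 1. For part (i), also require $\|r\|^2+\lambda(1+\|x\|^2)\ge\eta$. We may keep only bounded configurations, since $\|H\|_{\rm op}$ is bounded w.o.p.

It remains to exclude alternative (b), which is a deterministic statement. We write $\simeq$, $\lesssim$, $\gtrsim$ for relations that hold up to an additive $o(1)$, in norm for vectors.

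### B. One stationary point of the surrogate

Under (b), each of the pairs $(x,r)$ and $(x',r')$ satisfies
$$P_xP_x^Tx=x,\quad P_uP_u^Tr=r,\quad r\simeq\tilde Hx-s,\quad \sup_{v\in\mathcal C}(\tilde H^Tr+\lambda x)^T(x-v)\lesssim0.\tag{3}$$
Put
$$y=(x,1),\quad R=\|y\|,\quad \varrho=\|r\|,\quad \bar M=\|h^Tx\|,\quad \mathcal E=\varrho^2+\lambda R^2,\quad V=(gP_x^T,\,-s).$$
Primes denote the same quantities for the second pair. By (T1),
$$\|V\|_{\rm op}\lesssim\sqrt\delta,\qquad \|Vy\|^2\simeq\delta R^2,\qquad (Vy)^T(Vy')\simeq\delta\,y^Ty'.$$
Applying (T2) in the direction of $h^Tx$ gives, for bounded $t$,
$$\bar M+t\lesssim R\,\Omega_n(t).\tag{4}$$
Since $r\simeq Vy+P_uh^Tx$, we obtain
$$\varrho\gtrsim\sqrt\delta R-\bar M\gtrsim(\sqrt\delta-\omega)R.\tag{5}$$
In case (ii), (5) gives $\mathcal E\gtrsim\lambda-\lambda_c>0$. In case (i), $\mathcal E\ge\eta$ by assumption.

**Lemma 2.** Let a bounded pair $(x,r)$, with $x\in\mathcal C$, satisfy (3) and $\liminf\mathcal E>0$. Define
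$$u=\frac r\varrho,\quad b=-P_u^Tu,\quad z=hb,\quad M=z^Tx,\quad t=\frac{\mathcal E}\varrho,\quad \alpha=\frac{\sqrt\delta}R+\frac\lambda\varrho .$$
Then
$$h^Tx\simeq Mb,\qquad Vy\simeq\sqrt\delta Ru,\qquad \varrho+M\simeq\sqrt\delta R,\qquad \alpha R^2\simeq M+t,\tag{6}$$
$$\tilde H^Tr+\lambda x\simeq\varrho(\alpha x-z),\qquad z^Tv+t\lesssim\alpha(1+x^Tv)\ \text{ uniformly in }v\in\mathcal C.\tag{7}$$
In particular, taking $v=0$ gives $t\lesssim\alpha$.

*Proof.* Both $\varrho$ and $t$ are bounded away from zero and infinity. Adaptedness gives $\|b\|=1$ and $P_ub=-u$. Hence $Vy\simeq r-P_uh^Tx$ yields
$$u^TVy\simeq\varrho+M,\qquad \delta R^2\lesssim\varrho^2+2\varrho M+\bar M^2 .\tag{8}$$
Let $w=V^Tu+\lambda y/\varrho$, so that $w^Ty\simeq M+t$. The first $n$ coordinates of $w$ form the vector $z+(\tilde H^Tr+\lambda x)/\varrho$. The last condition in (3) therefore reads
$$z^Tv+t\lesssim w^T(v,1)\qquad\text{uniformly in }v\in\mathcal C.\tag{9}$$
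By (T2) and Cauchy–Schwarz, $\Omega_n(t)\lesssim\|w\|$.

The vectors $w$ and $V^Tu$ have the same component orthogonal to $y$. So (8) gives
$$R^2\|w\|^2-(w^Ty)^2\lesssim\delta R^2-(\varrho+M)^2\lesssim\bar M^2-M^2.\tag{10}$$
Combining this with (4),
$$(\bar M+t)^2\lesssim R^2\|w\|^2\lesssim\bar M^2+2tM+t^2 .$$
Since $t$ is bounded away from zero and $M\le\bar M$, this forces $M\simeq\bar M$.

Now $\|h^Tx-Mb\|^2=\bar M^2-M^2\simeq0$. Thus $Vy\simeq(\varrho+M)u$, and (6) follows. By (10), $w\simeq(w^Ty)y/R^2\simeq\alpha y$, which together with (9) gives (7). ∎

### C. Two stationary points of the surrogate

*Step 1: the norms agree.* Apply Lemma 2 to $(x,r)$. Put
$$a=\alpha R,\qquad c=\sqrt\delta-a=-\lambda R/\varrho\ge0,\qquad \Delta=1/R'-1/R.$$
By (7) and (T2), for bounded $\tau$,
$$\Omega_n(t+\tau)\lesssim\|\alpha y+(0,\tau)\|\le a+\frac\tau R+\frac{\tau^2}{2a}.$$
Take $\tau=a\Delta$, and use (4) and the first inequality of (5) for the second pair. This gives
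$$\varrho'\gtrsim cR'+t+\tfrac12aR'\Delta^2 .$$
The definitions give $\varrho=cR+t$ and $-\lambda=c^2+ct/R$. Hence $(cR'+t)^2+\lambda R'^2=\mathcal E-ctRR'^2\Delta^2$. Squaring the bound on $\varrho'$ and using $t\lesssim\alpha$, we get
$$\mathcal E'\gtrsim\mathcal E+\big[cRR'^2(\alpha-t)+taR'\big]\Delta^2\gtrsim\mathcal E+t^2\Delta^2 .$$
So Lemma 2 also applies to $(x',r')$. Exchanging the two pairs gives $\mathcal E\gtrsim\mathcal E'$. Therefore $\Delta\simeq0$, that is, $R\simeq R'$.

*Step 2: the directions agree.* Let $\theta=b^Tb'=u^Tu'\le1$. By (6), $\theta\simeq y^Ty'/R^2$ and $z^Tx'\simeq M'\theta$. Taking $v=x'$ in (7), and then exchanging the pairs, we obtain
$$M'\theta+t\lesssim(M+t)\theta,\qquad M\theta+t'\lesssim(M'+t')\theta .$$
Their sum is $(t+t')(1-\theta)\lesssim0$. Hence $\theta\simeq1$ and $x\simeq x'$. This contradicts $\|x-x'\|>\eta$, so alternative (a) holds. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

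### A. Proof of Proposition 1

Let $a=\alpha R(\alpha)$, $\chi=M(\alpha)/R(\alpha)$ and $p=\mathbb P[|Z|\le A\alpha]$. Stein's lemma gives $a\chi=\alpha M=p$. Also
$$R(a-\chi)=\alpha R^2-M=\alpha-A\,\mathbb E(|Z|-A\alpha)_+ .\tag{11}$$
The right side increases strictly from a negative value to infinity. So $\alpha_0$ is well defined, and $a-\chi$ has the sign of $\alpha-\alpha_0$.

For scalars $z$ and $|v|\le A$,
$$zv\le\alpha_0X_{\alpha_0}(z)\,v+A(|z|-A\alpha_0)_+,$$
with equality at $v=X_{\alpha_0}(z)$. Average this over the coordinates, and apply the law of large numbers and Cauchy–Schwarz. This gives $\omega=a(\alpha_0)=\sqrt{p(\alpha_0)}$. Taking expectations with $v=X_\alpha$ gives $\chi\le\omega$ for all $\alpha$. Hence $\varrho>0$ when $\delta>\omega^2$.

Equation (1) is equivalent to
$$-\lambda=(\sqrt\delta-a)(\sqrt\delta-\chi)=\delta+p-\sqrt\delta\,(a+p/a).\tag{12}$$
Both $p$ and $a^2=\alpha^2+\mathbb E\min(Z^2,A^2\alpha^2)$ have positive derivative in $\alpha$. The partial derivatives of the right side of (12) in $p$ and $a$ are $1-\sqrt\delta/a$ and $-\sqrt\delta(1-p/a^2)$.

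As $\alpha$ increases from $\alpha_0$, the right side of (12) therefore decreases strictly from $-\lambda_c$ to $0$, which it reaches when $a=\sqrt\delta$. It is negative afterwards. Its derivative at $\alpha_0$ is strictly negative. All the claims follow. ∎

### B. Proof of Theorem 2

Apply Lemma 1 to the bounded configurations with $X=(x,\mathcal Z(x))$ and $U=(r,0)$ that describe an $\epsilon$-stationary point violating (2). Assume alternative (b). By (5), Lemma 2 applies. Pass to a subsequence along which $\alpha$ and $b$ converge.

By (6) and (7), $(z-\alpha x)^T(v-x)\lesssim0$ on $\mathcal C$. The projection $v=X_\alpha(z)$ satisfies $(z-\alpha v)^T(x-v)\le0$. Adding these inequalities gives $x\simeq X_\alpha(z)$.

By (T1), $R$ and $M$ converge to their scalar counterparts. Thus the limit of $\alpha$ solves (1). It exceeds $\alpha_0$ by (6), (11) and $\liminf t>0$, so it equals $\alpha^\star$. The first relation in (7) now shows that the first distance in (2) tends to zero.

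The map $\mathcal Z$ is bounded and almost surely continuous at $X_{\alpha^\star}$. Hence (T1) also gives
$$h^T\mathcal Z(x)\simeq\mathbb E[Z\mathcal Z(X_{\alpha^\star})]\,b,\qquad\|\mathcal Z(x)-\xi x\|^2\simeq\zeta .$$
By (6), $P_ub=-u\simeq(s-gP_x^Tx)/(\sqrt\delta R)$. Consequently
$$\tilde H\mathcal Z(x)\simeq\xi s+gP_x^T\big(\mathcal Z(x)-\xi x\big).$$
By adaptedness, the fixed-dimensional vector $P_x^T(\mathcal Z(x)-\xi x)$ has squared norm tending to $\zeta$. By (T1), the second distance in (2) tends to zero as well. This contradicts the choice of configurations. ∎

## Appendix C. Proof of Theorem 3

We use a smoothed first-moment count of Kac–Rice type. The solution of (1) turns out to lie on the wrong branch of a Stieltjes transform, a mechanism familiar from Plefka's condition [20].

Vectors now have their original scale, and $N=m+n$. Let $R,M,\varrho,a,\chi,p$ be the scalar quantities at $\alpha$. By Proposition 1 and its proof, $a<\sqrt p<\chi<\sqrt\delta$. Put $q=R^2-1$ and $\nu=\varrho\alpha-\lambda=\sqrt\delta\varrho/R$. For $(z,r)\in\mathbb R^n\times\mathbb R^m$, write $x=X_\alpha(z)$ and
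$$\Psi(z,r)=\big(Hx-r-s,\ H^Tr+\varrho z-\nu x\big).$$
Let $\mathcal T$ be the set of $(z,r)$ for which
$$\tfrac1n\big(\|z\|^2,\|x\|^2,z^Tx,\|r\|^2,r^Ts\big)\ \text{ is within $\vartheta$ of }\ (1,q,M,\varrho^2,-\nu).$$
Set $\mathcal I=\int_{\mathcal T}\gamma_\epsilon(\Psi(z,r))\,dz\,dr$, where $\gamma_\epsilon$ is the $\mathcal N(0,\epsilon^2I_N)$ density. Below, $o(1)$ refers to the limits $n\to\infty$, $\eta\to0$, $\epsilon\to0$, $\vartheta\to0$, taken in this order. Define
$$\mathcal D(v)=p\log\frac{p(\sqrt\delta-v)}{v}-\delta\log\Big(1-\frac v{\sqrt\delta}\Big)-\sqrt\delta\,v,\qquad d_0=(1-p)\log\varrho-p\log\alpha .$$

*Step 1: the mean of $\mathcal I$.* The constraints on $\|z\|$, $\|r\|$ and $r^Ts$ give
$$\tfrac1n\log\mathrm{vol}(\mathcal T)\le\tfrac{1+\delta}2\log(2\pi e)+\tfrac\delta2\log\big[q(1-\chi/\sqrt\delta)^2\big]+o(1).$$
For fixed $(z,r)\in\mathcal T$, the vector $(Hx,H^Tr)$ is centered Gaussian. Its covariance has eigenvalue $q+o(1)$ on $r^\perp\times\{0\}$ and $\varrho^2+o(1)$ on $\{0\}\times x^\perp$. On the remaining plane it has rank one, and equals $(\sqrt q,\varrho)^T(\sqrt q,\varrho)+o(1)$ in the natural orthonormal basis.

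The mean of $\gamma_\epsilon(\Psi)$ is the Gaussian density with this covariance plus $\epsilon^2I$, evaluated at $(r+s,\nu x-\varrho z)$. Note that $\varrho^2-\nu=\nu q-\varrho M$. Up to $o(1)n$, the three nondegenerate eigenspaces contribute to the quadratic form in that density $n$ times
$$\frac\delta{R^2}+\Big(1-\frac{M^2}q\Big)+\frac{(\nu q-\varrho M)^2}{\varrho^2q}=1+\delta-2\sqrt\delta\chi .$$
The null direction contributes a factor at most $1/\epsilon$ to the density. Multiplying by the volume gives
$$\tfrac1n\log\mathbb E\mathcal I\le-\log\varrho+\delta\log(1-\chi/\sqrt\delta)+\sqrt\delta\chi+o(1)=-d_0-\mathcal D(\chi)+o(1).\tag{13}$$

*Step 2: a point satisfying (2) makes $\mathcal I$ large.* Suppose that $\|H\|_{\rm op}$ is bounded and that $x_0$ satisfies (2). Put $r_0=Hx_0-s$ and $z_0=\alpha x_0-\nabla(x_0)/\varrho$. Then $\|\Psi(z_0,r_0)\|=O(\eta\sqrt n)$, and the five statistics defining $\mathcal T$ are within $O(\eta)+o(1)$ of their targets. The set $F=\{i:|z_{0,i}|<A\alpha\}$ has size $(p+o(1))n$. With $\Pi_F$ the coordinate projection, the linear part of $\Psi$ at this point is
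$$K_F=\begin{pmatrix}H\Pi_F/\alpha&-I\\ \varrho I-\nu\Pi_F/\alpha&H^T\end{pmatrix}.$$

Perturb $(z_0,r_0)$ by $d\sim\mathcal N\big(0,\epsilon^2(K_F^TK_F+\vartheta I)^{-1}\big)$. The squared error in the linearization of $\Psi$ is at most
$$C\sum_{i\le n}d_i^2\,\mathbf 1\big\{|d_i|\ge\big||z_{0,i}|-A\alpha\big|\big\}.$$
Only a fraction $O(\sqrt\epsilon)$ of the $z_{0,i}$ lie within $\sqrt\epsilon$ of $\pm A\alpha$. Every other term is at most $d_i^4/\epsilon$. So the expected squared error is at most $C_\vartheta\epsilon^{5/2}n$.

Hence, with probability at least $1/2$ over $d$, the perturbed point lies in $\mathcal T$ and satisfies $\|\Psi\|^2\le\|K_Fd\|^2+o(1)\epsilon^2n$. Comparing $\gamma_\epsilon(\Psi)$ with the density of $d$ on this event gives
$$\log\mathcal I\ge-\tfrac12\log\det(K_F^TK_F+\vartheta I)-o(1)n.\tag{14}$$

*Step 3: the determinant.* First fix a deterministic $F$ of size $(p+o(1))n$, and let $H_F$ contain the corresponding columns. Block elimination gives
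$$|\det K_F|=\varrho^{\,n-|F|}\alpha^{-|F|}\,\big|\det(H_F^TH_F+\lambda I)\big|.$$
We use the Marchenko–Pastur law and the convergence of its extreme eigenvalues [21]. By (12), the least eigenvalue of $H_F^TH_F+\lambda I$ tends to $(\sqrt\delta-\sqrt p)^2+\lambda=\sqrt\delta(\sqrt\chi-\sqrt a)^2>0$. So $K_F^{-1}$ has bounded operator norm with probability tending to one.

Let $l(v)=-(\sqrt\delta-v)(\sqrt\delta-p/v)$. For $0<v<\sqrt p$, the Marchenko–Pastur law gives
$$\tfrac1n\mathrm{tr}\big(H_F^TH_F+l(v)I\big)^{-1}\to\kappa(v):=\frac{v}{\sqrt\delta-v}.$$
We have $\mathcal D'=\kappa\,l'$, and $\mathcal D(v)-p\log l(v)\to0$ as $v\to0$. Thus $\mathcal D(v)$ is the limit of $\frac1n\log\det(H_F^TH_F+l(v)I)$ for $v<\sqrt p$. Since $\lambda=l(a)$,
$$\tfrac1{2n}\log\det(K_F^TK_F+\vartheta I)=d_0+\mathcal D(a)+o(1)\tag{15}$$
in probability. The log-determinant in (15) is $O(\vartheta^{-1/2})$-Lipschitz in $G$. A deviation of $\vartheta n$ from its median therefore has probability at most $e^{-cn^2}$. By a union bound, (15) holds w.o.p. for all such $F$ at once.

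*Step 4: conclusion.* Since $a=p/\chi$ and $l(v)=l(p/v)$,
$$\mathcal D(\chi)-\mathcal D(a)=\int_{\sqrt p}^{\chi}l'(v)\big[\kappa(v)-\kappa(p/v)\big]\,dv>0.$$
By (13)–(15), outside an event of exponentially small probability, the existence of $x_0$ forces $\mathcal I\ge e^{cn}\,\mathbb E\mathcal I$ for some $c>0$. Markov's inequality completes the proof. ∎

## Appendix D. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

An infimum of continuous functions on a Euclidean space equals the infimum of a countable subfamily. By monotone convergence, we may therefore assume that the family is finite. Put $\ell=N^{1/4}$.

*Step 1: regularization.* For $D\in\mathbb R^{N\times k}$ and $B\in\mathbb R^{k\times k}$, let
$$\bar f_i(D,B)=\min_{Y\in\mathcal O(X_i),\,D'}\Big\{f_i(D')+\frac{\|D+YB-D'\|^2}{2\ell}\Big\}.$$
This function is within $\ell/2$ of $\min_Yf_i(D+YB)$. It is $1$-Lipschitz in each argument, and $\nabla^2\bar f_i\preceq(2/\ell)I$ in the sense of distributions.

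Consider a point of differentiability where $B$ is invertible, and let $(Y,D')$ be a minimizer. The gradient $(U_i,\Lambda_i)$ is given by $U_i=(D+YB-D')/\ell$ and $\Lambda_i=Y^TU_i$. Varying $Y$ in directions orthogonal to $X_i$ and $Y$ gives $(I-X_iX_i^T-YY^T)U_iB^T=0$. Hence $U_i=X_iS_i+Y\Lambda_i$, where $S_i=X_i^TU_i$. Define
$$\Xi_i=(X_i,U_i),\qquad T_i=\begin{pmatrix}I&S_i\\0&\Lambda_i\end{pmatrix},\qquad R_{ij}=\Xi_i^T\Xi_j-T_i^TT_j .$$
We have shown that $R_{ii}=0$ almost everywhere.

Now mollify each $\bar f_i$ at a small radius, keeping the notation. The Lipschitz and Hessian bounds are preserved. As the radius tends to zero, $R_{ii}\to0$ boundedly and almost everywhere.

*Step 2: interpolation.* Let $W_0$ be a $k\times k$ GOE matrix. Let $Z_0,Z_1,Z_2\in\mathbb R^{k\times k}$ and $\Theta_1,\Theta_2\in\mathbb R^{N\times k}$ be standard Gaussian, with all matrices independent. For $t\in[0,1]$ and $\beta\ge\ell$, set
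$$\begin{aligned}
D_i&=\sqrt t\,(WX_i+X_iW_0)+\sqrt{1-t}\,(\Gamma+X_i\Gamma^TX_i)+X_iZ_1+\Theta_2/\ell,\\
B_i&=\sqrt t\,Z_0+\sqrt{1-t}\,\Gamma'^TX_i+Z_2,\\
\varphi_i&=\bar f_i(D_i,B_i)+\mathrm{tr}(\Theta_1^TX_i)/\ell,\qquad F_t=-\beta^{-1}\log\textstyle\sum_ie^{-\beta\varphi_i}.
\end{aligned}$$
Each pair $(D_i,B_i)$ has a density. Brackets $\langle\cdot\rangle$ denote averages over independent indices $i,j$ with weights proportional to $e^{-\beta\varphi_i}$.

Let $\Sigma=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. Pair the coefficient of $\sqrt t$ in $(D_i,B_i)$ with a fixed $(U_i,\Lambda_i)$. The resulting Gaussian variables have the same covariances as the inner products of the arrays
$$2^{-1/2}\big(\Xi_i\Sigma\Xi_i^T,\ T_i\Sigma T_i^T\big).$$
For the coefficient of $\sqrt{1-t}$, the corresponding arrays are $\Xi_i\Sigma T_i^T=(U_i+X_iS_i^T,\ X_i\Lambda_i^T)$. Expanding, the first covariance minus the second is
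$$\tfrac12\mathrm{tr}(\Sigma R_{ij}\Sigma R_{ij}^T).$$
For $i=j$ this vanishes for every $(U_i,\Lambda_i)$, since only the lower right block of $R_{ii}$ can be nonzero. The two coefficients thus have the same law for each single index. So the terms containing $\nabla^2\bar f_i$ cancel in Gaussian integration by parts, leaving
$$\frac d{dt}\mathbb EF_t=\frac\beta4\,\mathbb E\big\langle\mathrm{tr}(\Sigma R_{ij}\Sigma R_{ij}^T)\big\rangle.\tag{16}$$

*Step 3: a lower bound on the integrand.* The symmetric part of $R_{ij}$ is $\frac12(R_{ii}+R_{jj}-K_1+K_2)$, where
$$K_1=(\Xi_i-\Xi_j)^T(\Xi_i-\Xi_j),\qquad K_2=(T_i-T_j)^T(T_i-T_j).$$
The symmetric and antisymmetric parts contribute separately to the trace in (16). Moreover $\mathrm{tr}(\Sigma K_1\Sigma K_1)\ge0$, because $K_1\succeq0$. All these matrices have norm at most $C_k$, and $\|T_i^TT_j-T_j^TT_i\|\le C_k\|T_i-T_j\|$. Consequently
$$\mathrm{tr}(\Sigma R_{ij}\Sigma R_{ij}^T)\ge-C_k\Big(\|T_i-T_j\|^2+\|\Xi_i^T\Xi_j-\Xi_j^T\Xi_i\|^2+\|R_{ii}\|+\|R_{jj}\|\Big).\tag{17}$$

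*Step 4: the error terms.* The gradient of $\varphi_i$ in $(Z_1,Z_2)$ is $(S_i,\Lambda_i)$. The Laplacian of $F_t$ in these $2k^2$ variables is therefore at most $4k^2/\ell-\frac\beta2\langle\|T_i-T_j\|^2\rangle$. By Stein's lemma and the Lipschitz bound, its expectation is at least $-C_k$. Hence
$$\beta\,\mathbb E\langle\|T_i-T_j\|^2\rangle\le C_k .\tag{18}$$

As a function of $\Theta=(\Theta_1,\Theta_2)$, the quantity $-\ell\varphi_i$ has gradient $-\Xi_i$ and Hessian at least $-2N^{-1/2}I$. Condition on the other variables, and apply Lemma 3 of Appendix E in dimension $2kN$ at inverse temperature $\beta/\ell$. Use the antisymmetric maps $\Theta\mapsto\Theta(e_ae_b^T-e_be_a^T)$ for $1\le a<b\le2k$. Summing over $a,b$ gives
$$\beta\,\mathbb E\big\langle\|\Xi_i^T\Xi_j-\Xi_j^T\Xi_i\|^2\big\rangle\le C_k\ell.\tag{19}$$

*Step 5: conclusion.* Integrate (16) using (17)–(19), and let the mollification radius tend to zero at fixed $\beta$. The terms $R_{ii}$ vanish by bounded convergence, so $\mathbb EF_0\le\mathbb EF_1+C_k\ell$. Now let $\beta\to\infty$. Removing the regularization and the additional Gaussian matrices changes each side by at most $C_k(\ell+\sqrt N/\ell)=O(N^{1/4})$. This proves the theorem. ∎

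### B. Proof of Theorem 5

Write $X_i=X_i^0C_i$ and $U_i=U_i^0C_i'$, where $X_i^0,U_i^0$ have orthonormal columns and $C_i,C_i'$ are contractions. Absorbing $C_i,C_i'$ into $f_i$, we may assume that $X_i$ and $U_i$ have orthonormal columns.

View $G$ as the lower left block of a GOE matrix $W$ of size $n+m$. The off-diagonal blocks of $W\,\mathrm{diag}(X_i,U_i)$ are $GX_i$ and $G^TU_i$. Apply Theorem 4 with $2k$ columns, and write
$$\Gamma=\begin{pmatrix}*&h_1\\g_1&*\end{pmatrix},\qquad \Gamma'=\begin{pmatrix}h_2\\g_2\end{pmatrix},\qquad Y=\begin{pmatrix}Y_1\\Y_2\end{pmatrix}.$$
The off-diagonal blocks of the surrogate are
$$g_1+U_ih_1^TX_i+Y_2h_2^TX_i,\qquad h_1+X_ig_1^TU_i+Y_1g_2^TU_i .$$
We have $Y_1^TX_i=0$ and $Y_2^TU_i=0$. So $P_x=(X_i,Y_1)$ and $P_u=(U_i,Y_2)$ form an adapted pair. With $g=(g_1,g_2)$ and $h=(h_1,h_2)$, the two blocks equal $\tilde GX_i$ and $\tilde G^TU_i$. Allowing all adapted pairs can only lower the infimum. ∎

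## Appendix E. Technical lemma

**Lemma 3.** Let $\varphi_i:\mathbb R^d\to\mathbb R$ be finitely many smooth functions whose derivatives of every positive order are bounded. Assume that $\|\nabla\varphi_i\|\le K$ and $\nabla^2\varphi_i\succeq-Kd^{-1/2}I$. Let $\mathcal J$ be an antisymmetric contraction, $\beta\ge1$ and $z\sim\mathcal N(0,I_d)$. If $\langle\cdot\rangle$ averages over independent $i,j$ with weights proportional to $e^{\beta\varphi_i(z)}$, then
$$\beta\,\mathbb E\big\langle(\nabla\varphi_i^T\mathcal J\nabla\varphi_j)^2\big\rangle\le C(K),$$
where $C(K)$ depends only on $K$.

*Proof.* Let $F=\beta^{-1}\log\sum_ie^{\beta\varphi_i}$, and put
$$\kappa=Kd^{-1/2},\qquad S=\nabla^2F+\kappa I,\qquad v=\mathcal J\nabla F,\qquad \psi=z^Tv .$$
For symmetric $B$, write $\mathcal G(B)=\mathrm{tr}(\mathcal JB\mathcal J^TB)$. This function is nonnegative and increasing on the positive semidefinite cone.

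Let $S_0$ be the covariance of $\nabla\varphi_i$ under $\langle\cdot\rangle$. Then $0\preceq\beta S_0\preceq S$. Expanding around the mean $\nabla F$ gives
$$\beta\big\langle(\nabla\varphi_i^T\mathcal J\nabla\varphi_j)^2\big\rangle=2\beta v^TS_0v+\beta\,\mathcal G(S_0)\le2v^TSv+\mathcal G(S).\tag{20}$$
Expanding $\mathcal G(S-\kappa I)$ and using Stein's lemma, we also have
$$\mathcal G(\nabla^2F)\ge\mathcal G(S)-2\kappa\,\mathrm{tr}S,\qquad 2\kappa\,\mathbb E\,\mathrm{tr}S=2\kappa\big(\mathbb E[z^T\nabla F]+\kappa d\big)\le4K^2.\tag{21}$$

We claim that for every bounded smooth $\theta$ with bounded derivatives,
$$\mathbb E[v^T\nabla^2\theta\,v]=\mathbb E\big[\theta\,\big(\|v\|^2-\psi^2-\mathcal G(\nabla^2F)\big)\big]+2\,\mathbb E[\psi\,v^T\nabla\theta].\tag{22}$$
Indeed, $\mathrm{div}\,v=0$, so $\mathbb E[v^T\nabla f]=\mathbb E[\psi f]$ for smooth $f$ of moderate growth. The field $w=(v\cdot\nabla)v$ satisfies $\mathrm{div}\,w=-\mathcal G(\nabla^2F)$ and $z^Tw=v^T\nabla\psi-\|v\|^2$. Three integrations by parts give
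$$\begin{aligned}
\mathbb E[v^T\nabla^2\theta\,v]&=\mathbb E[\psi\,v^T\nabla\theta]-\mathbb E[w^T\nabla\theta],\\
\mathbb E[w^T\nabla\theta]&=\mathbb E\big[\theta\big(v^T\nabla\psi-\|v\|^2+\mathcal G(\nabla^2F)\big)\big],\\
\mathbb E[\theta\,v^T\nabla\psi]&=\mathbb E[\theta\psi^2]-\mathbb E[\psi\,v^T\nabla\theta],
\end{aligned}$$
and (22) follows.

Taking $\theta=1$ in (22) and using (21) gives
$$\mathbb E[\psi^2+\mathcal G(S)]\le5K^2.\tag{23}$$

Next, let $\bar F$ be the mollification at radius one of the Moreau envelope $z\mapsto\min_{z'}\{F(z')+\frac12\|z-z'\|^2\}$. It is $K$-Lipschitz, and it satisfies $\nabla^2\bar F\preceq I$ and $|F-\bar F|\le c:=K+K^2/2$. Take $\theta=F-\bar F+c$. Then
$$0\le\theta\le2c,\qquad\|\nabla\theta\|\le2K,\qquad\nabla^2\theta\succeq S-(1+K)I .$$
Substituting in (22), and using (21) and (23), we obtain
$$\mathbb E[v^TSv]\le(1+K)K^2+10cK^2+4\sqrt5K^3 .$$
Together with (20) and (23), this proves the lemma. ∎
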